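# A short proof of the convergence theorem for randomized mirror descent in the stable dynamics model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the main theorem (Theorem 4) of Gasnikov, Dvurechensky, Dorn and Maximov. The theorem bounds, with high probability, the dual error and the duality gap of randomized mirror descent in the stable dynamics model. The difficulty is that the dual domain is unbounded, so the noise martingale has no useful a priori bound on its increments. Passing to the square root of this martingale removes the difficulty. Both estimates then follow from one application of the scalar Azuma–Hoeffding inequality. The method and its steps are unchanged, the constant is smaller, and the logarithm of the number of iterations disappears.

## 1. Introduction

In [1], equilibria of the Nesterov–de Palma stable dynamics model [2] are computed by applying a randomized subgradient method to the dual problem. Theorem 4 of [1] states that, with probability at least $1-\sigma$, the dual error and the duality gap are each at most

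$$\frac{16\sqrt2\,MR}{\sqrt N}\ln\frac{4N}{\sigma}. \tag{1}$$

Here $N$ is the number of iterations, $M$ bounds the subgradients, and $R$ measures distances from the starting point.

The proof in [1] assumes a confidence radius for the trajectory, applies a concentration inequality at every iteration, takes a union bound, and solves an equation for the radius. The duality gap presents a second obstacle, because the comparison point depends on the whole sample. The authors point this out and leave that step to an analogous argument.

Later work on stochastic optimization offers several ways around the first obstacle. Harvey et al. [3] proved a generalized Freedman inequality for martingales that bound their own variance. Liu et al. [4], whose result is closest to the dual error estimate, bound a moment generating function by backward induction with recursively chosen weights. Their bound already contains no $\ln N$. Other proofs introduce the running maximum of a distance, and either normalize by it [5, 6] or absorb it after applying Ville's inequality [7]. Gap estimates on unbounded domains have been obtained for other methods through a recurrence for the radii [8] or an induction over events [9].

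The proof below does not need to confine the trajectory first. It uses one positive martingale $Z_k$ that dominates both the error and the squared length of the vector multiplying the next noise term. By concavity, the increments of $\sqrt{Z_k}$ are then majorized by *bounded* martingale differences.

The separate ingredients are known. The auxiliary sequence that handles a random comparison point is due to Nemirovski, Juditsky, Lan and Shapiro [10]. Passing from a quadratic Lyapunov function to its square root by concavity is familiar in queueing theory; see, for example, [11]. The use of the Lagrange multiplier follows [1], which builds on [12]. The contribution here is to take the square root of the noise martingale itself, which I have not seen done in this setting.

Section 2 describes the model and the method. Section 3 contains the theorem and its proof. Section 4 compares the proof with earlier arguments. The Appendix shows that two conventions implicit in [1] cannot be dropped.

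## 2. Randomized mirror descent for finding an equilibrium in the stable dynamics model

We keep the notation of [1]; all norms are Euclidean. A directed graph $(V,E)$ has edge capacities $\bar f$ and free-flow travel times $\bar t\ge0$. Each origin–destination pair $w\in W$ has a demand $d_w\ge 0$ and a finite nonempty set of paths $P_w$. Let $\Delta\subset\mathbb R^E$ be the polytope of edge flows obtained by distributing each demand over its paths. An equilibrium flow minimizes

$$\Psi(f)=\langle f,\bar t\rangle$$

over $f\in\Delta$, $f\le\bar f$. With $T_w(t)=\min_{p\in P_w}\sum_{e\in p}t_e$, the dual problem is

$$\Upsilon(t)=-\sum_{w\in W}d_wT_w(t)+\langle\bar f,t-\bar t\rangle\to\min_{t\ge\bar t}.$$

The functions $T_w$ are concave and positively homogeneous on $\mathbb R^E$, so $\Upsilon$ is convex. Let $t_*$ be a solution and put $\Upsilon_*=\Upsilon(t_*)$.

Fix $N\ge1$, the starting point $t^0=\bar t$, and a number $R>0$ such that

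$$t_*\in B:=\left\{t\in\mathbb R^E:\ \tfrac12\|t-t^0\|^2\le R^2\right\}.$$

**Iterations** $k=0,\dots,N$

*Draw a stochastic subgradient $\nabla\Upsilon(t^k,\xi_k)$ and put*

$$t^{k+1}=\Pi\left(t^k-\gamma_k\nabla\Upsilon(t^k,\xi_k)\right),\qquad \gamma_k=\frac R{M_k}\sqrt{\frac2{N+1}},$$

*where $\Pi$ is the Euclidean projection onto $\{t\ge\bar t\}$.*

Let $\mathcal F_k$ denote the history before $\xi_k$ is drawn. The assumptions are

$$\mathbb E\left[\nabla\Upsilon(t^k,\xi_k)\mid\mathcal F_k\right]=\nabla\Upsilon(t^k)\in\partial\Upsilon(t^k),\qquad \max\left\{\|\nabla\Upsilon(t^k,\xi_k)\|,\|\nabla\Upsilon(t^k)\|\right\}\le M_k\le M.$$

The bound $M_k>0$ is $\mathcal F_k$-measurable, as the martingale argument of [1] also requires.

The method returns

$$\bar t^N=\frac1{S_N}\sum_{k=0}^N\gamma_kt^k,\qquad \bar f^N=\bar f-s^N,\qquad\text{where } S_N=\sum_{k=0}^N\gamma_k,$$

and $s^N\ge0$ is the Lagrange multiplier of the constraint in the problem

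$$\frac1{S_N}\left\{\sum_{k=0}^N\gamma_k\langle\nabla\Upsilon(t^k,\xi_k),t-t^k\rangle+\frac12\|t-t^0\|^2\right\}\to\min_{t\ge\bar t}. \tag{2}$$

The objective in [1] has an additional constant term, which does not affect the multiplier. Explicitly, $s^N$ is the positive part of $S_N^{-1}\sum_k\gamma_k\nabla\Upsilon(t^k,\xi_k)$. We use only its defining property: subtracting $\langle s^N,t-\bar t\rangle$ from the objective and dropping the constraint leaves the optimal value of (2) unchanged.

Finally, put

$$H(t)=\sum_{w\in W}d_wT_w(t)-\langle\bar f^N,t-\bar t\rangle=-\Upsilon(t)+\langle s^N,t-\bar t\rangle.$$

As in [1], $\tilde t^N$ denotes a maximizer of $H$ over $t\ge0$. The gap estimate of [1] is stated under the hypothesis $\frac12\|\tilde t^N-t^0\|^2\le R^2$, which presupposes that such a maximizer exists.

## 3. Convergence of the method in dual value and in duality gap

The only probabilistic tool is the following classical result.

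**Azuma–Hoeffding inequality [13–15].** *Suppose that $Y_k$ is $\mathcal F_{k+1}$-measurable and $|Y_k|\le h$ for $k=0,\dots,N$, where $h$ is a constant. For $\sigma\in(0,1)$, with probability at least $1-\sigma$,*

$$\sum_{k=0}^N\left(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\right)\le h\sqrt{2(N+1)\ln(1/\sigma)}.$$

**Theorem 1 (cf. [1, Theorem 4]).** *Let $\sigma\in(0,1)$ and*

$$\varepsilon=\frac{6\sqrt2\,MR}{\sqrt{N+1}}\left(1+\ln\frac1\sigma\right).$$

*With probability at least $1-\sigma$, both of the following hold:*

*(a) $\ 0\le\Upsilon(\bar t^N)-\Upsilon_*\le\varepsilon$;*

*(b) $\ 0\le\Upsilon(\bar t^N)+\Psi(\bar f^N)\le\varepsilon$, provided that $\frac12\|\tilde t^N-t^0\|^2\le R^2$ for some maximizer $\tilde t^N$.*

Since $\ln(4N)>1$, the number $\varepsilon$ is less than $3/8$ of (1). Thus Theorem 1 contains both assertions of Theorem 4 of [1].

**Proof.** Write

$$a_k=\gamma_k\nabla\Upsilon(t^k,\xi_k),\qquad b_k=\gamma_k\nabla\Upsilon(t^k)=\mathbb E[a_k\mid\mathcal F_k].$$

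Both vectors have norm at most $h=R\sqrt{2/(N+1)}$. For $k=0,\dots,N+1$ define the $\mathcal F_k$-measurable quantities

$$v^k=t^0+\sum_{j<k}(a_j-b_j),\qquad Z_k=8R^2+\sum_{j<k}\langle a_j-b_j,v^j-t^j\rangle.$$

*Step 1: telescoping.* For $t\ge\bar t$ we have $\|t^{j+1}-t\|\le\|t^j-a_j-t\|$. For every $t$ we have $\|v^{j+1}-t\|=\|v^j-(b_j-a_j)-t\|$. Square these relations and sum over $j<k$, using $\frac12\sum\|a_j\|^2\le R^2$ and $\frac12\sum\|b_j-a_j\|^2\le4R^2$:

$$\sum_{j<k}\langle a_j,t^j-t\rangle+\tfrac12\|t^k-t\|^2\le\tfrac12\|t^0-t\|^2+R^2\qquad(t\ge\bar t), \tag{3}$$

$$\sum_{j<k}\langle b_j-a_j,v^j-t\rangle+\tfrac12\|v^k-t\|^2\le\tfrac12\|t^0-t\|^2+4R^2\qquad(t\in\mathbb R^E). \tag{4}$$

The two sums on the left add up to

$$\sum_{j<k}\langle b_j,t^j-t\rangle-Z_k+8R^2. \tag{5}$$

Add (3) and (4) at $t=t_*$. Since $\langle b_j,t^j-t_*\rangle\ge\gamma_j(\Upsilon(t^j)-\Upsilon_*)\ge0$ and $\|t^0-t_*\|^2\le2R^2$, we get

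$$\tfrac14\|v^k-t^k\|^2\le\tfrac12\|t^k-t_*\|^2+\tfrac12\|v^k-t_*\|^2\le Z_k-R^2. \tag{6}$$

*Step 2: the square root.* By (6), $Z_k>0$, and the $\mathcal F_k$-measurable vector $u_k=(v^k-t^k)/(2\sqrt{Z_k})$ has norm at most $1$. By concavity,

$$\sqrt{Z_{k+1}}-\sqrt{Z_k}\le\frac{Z_{k+1}-Z_k}{2\sqrt{Z_k}}=\langle a_k-b_k,u_k\rangle.$$

Sum over $k$ and apply the Azuma–Hoeffding inequality to $Y_k=\langle a_k,u_k\rangle$. With probability at least $1-\sigma$,

$$Z_{N+1}\le\left(\sqrt8\,R+2R\sqrt{\ln(1/\sigma)}\right)^2\le12R^2\left(1+\ln\frac1\sigma\right)\le\varepsilon S_N. \tag{7}$$

The second inequality is Cauchy–Schwarz, and the third uses $S_N\ge R\sqrt{2(N+1)}/M$. The rest of the proof is deterministic and takes place on the event (7).

*Step 3: the two estimates.* Inequality (3) with $k=N+1$ shows that the optimal value of (2) is at least $-R^2/S_N$. By the defining property of $s^N$,

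$$\sum_{k=0}^N\langle a_k,t^k-t\rangle+S_N\langle s^N,t-\bar t\rangle\le\tfrac12\|t^0-t\|^2+R^2\qquad\text{for all }t\in\mathbb R^E.$$

Add (4) with $k=N+1$, and use (5) and (7). For all $t\in\mathbb R^E$,

$$\ell(t):=\frac1{S_N}\sum_{k=0}^N\langle b_k,t^k-t\rangle+\langle s^N,t-\bar t\rangle\le\varepsilon+\frac{\|t-t^0\|^2-3R^2}{S_N}. \tag{8}$$

By convexity, the first term of $\ell(t)$ is at least $\Upsilon(\bar t^N)-\Upsilon(t)$. Hence $\Upsilon(\bar t^N)+H(t)\le\ell(t)$ everywhere, and so

$$\Upsilon(\bar t^N)+H(t)\le\varepsilon\qquad\text{for all }t\in B. \tag{9}$$

Since $s^N\ge0$, we have $H\ge-\Upsilon$ on the set $\{t\ge\bar t\}$, which contains $t_*$ and $\bar t^N$. Taking $t=t_*$ in (9) proves (a).

The function $H-H(0)$ is positively homogeneous, so its maximum over $t\ge0$, when attained, is zero. Therefore

$$\Psi(\bar f^N)=H(0)=H(\tilde t^N)\ge H(\bar t^N)\ge-\Upsilon(\bar t^N).$$

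This is the lower bound in (b). Taking $t=\tilde t^N$ in (9) gives the upper bound. $\square$

**Remark 1.** For (a) alone, neither (4) nor the multiplier is needed. Put $v^k\equiv t_*$ and start $Z_k$ from $3R^2$. Then (3) at $t=t_*$ gives

$$\sum_{j<k}\gamma_j\left(\Upsilon(t^j)-\Upsilon_*\right)+\tfrac12\|t^k-t_*\|^2\le Z_k-R^2,$$

and Step 2, followed by Jensen's inequality, finishes the proof.

**Remark 2.** The number $R$ enters the steps, so it is fixed before the run, whereas $\tilde t^N$ is random. One may also read the gap estimate of [1] as allowing the radius in (1) to be enlarged after the run until it covers $\tilde t^N$. The following corollary covers that reading, since $2\varepsilon R'/R$ is smaller than (1) with $R'$ in place of $R$. It also describes what remains true when $H$ has no maximizer.

**Corollary.** *On the event (7), for every $R'\ge R$ and every $t$ with $\frac12\|t-t^0\|^2\le R'^2$,*

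$$\Upsilon(\bar t^N)+H(t)\le2\varepsilon R'/R.$$

*The left side equals $\Upsilon(\bar t^N)+\Psi(\bar f^N)$ at $t=0$, and also at $t=\tilde t^N$ when this point exists. In the latter case it is nonnegative. Moreover, $\operatorname{dist}(\bar f^N,\Delta)\le\sqrt2\,\varepsilon/R$.*

**Proof.** The function $\ell$ is affine and $\ell(t_*)\ge0$. On the ball of radius $\sqrt2R$ about $t_*$, inequality (8) gives $\ell\le\varepsilon+5R^2/S_N\le2\varepsilon$. Hence $\|\nabla\ell\|\le\sqrt2\,\varepsilon/R$. The given point $t$ lies within distance $\sqrt2(R'-R)$ of $B$, on which $\ell\le\varepsilon$. Thus

$$\Upsilon(\bar t^N)+H(t)\le\ell(t)\le\varepsilon+2\varepsilon(R'-R)/R\le2\varepsilon R'/R.$$

The assertions about $t=0$ and $t=\tilde t^N$ were shown in Step 3.

Finally, $\sum_wd_wT_w(t)=\min_{f\in\Delta}\langle f,t\rangle$, so $\nabla\Upsilon(t^k)=\bar f-f^k$ for some $f^k\in\Delta$. Consequently $\nabla\ell=S_N^{-1}\sum_k\gamma_kf^k-\bar f^N$, and the average of the $f^k$ belongs to $\Delta$. $\square$

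## 4. Conclusion

Table 1 lists the devices that the arguments discussed above use to cope with an unbounded domain.

| Argument | Treatment of the unbounded increments |
|---|---|
| [1] | Assumed radius, concentration at each step, union bound, equation for the radius |
| [8], [9] | Concentration at each step, then a recurrence or an induction over events |
| [3] | A separately proved generalization of Freedman's inequality |
| [4] | Recursive weights and backward induction on a moment generating function |
| [5]–[7] | Running maximum of a distance, time-uniform concentration, normalization or absorption |
| Section 3 | Concavity of the square root, then Azuma–Hoeffding at the final time |

**Table 1**

The simplification comes from (6), which holds on every trajectory. Because of it, there is no preliminary event on which the iterates stay bounded and no inequality to solve for a radius. No weights, stopping times or maximal inequalities are needed. The same number $Z_{N+1}$ controls all comparison points at once, so the duality gap requires no further probabilistic estimate.

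The comparison concerns only the setting of [1], with Euclidean steps and bounded stochastic subgradients. Several of the cited works treat sub-Gaussian or heavy-tailed noise, other prox-structures, or adaptive steps. No simplification of those more general results is claimed.

## Appendix

Both examples use a network with one edge, demand $1$, $\bar f=2$ and $\bar t=1$. Then $\Upsilon(t)=t-2$ and $t_*=1$, and every $R>0$ is admissible. The stochastic subgradients are independent with mean $1$.

**The bound $M_k$ cannot depend on the current sample.** Let the stochastic subgradient equal $-1$ with probability $2/3$ and $5$ with probability $1/3$. Take $M_k$ to be its absolute value and $M=5$. Then $t^{k+1}\ge t^k+h\eta_k$, where the $\eta_k=\pm1$ are independent with mean $1/3$. Since $t^k\ge1$ and $\gamma_k/S_N\ge1/(5(N+1))$, the law of large numbers gives

$$\Upsilon(\bar t^N)-\Upsilon_*\ge\frac h{5(N+1)}\sum_{k=0}^N\sum_{j<k}\eta_j=(1+o(1))\frac{hN}{30}\to\infty$$

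almost surely as $N\to\infty$.

**The lower bound in (b) needs the existence of $\tilde t^N$.** Let the stochastic subgradient equal $0$ or $2$ with equal probabilities, and take $M_k=2$. Then $t^k\equiv1$, the multiplier $s^N$ is the sample mean of the stochastic subgradients, and

$$\Upsilon(\bar t^N)+\Psi(\bar f^N)=1-s^N,\qquad H(t)=(s^N-1)t+2-s^N.$$

For even $N$ the gap is negative with probability $1/2$. This happens exactly when $H$ has no maximizer on $t\ge0$.
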